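\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\D{\mathcal{D}}
\def\G{\mathcal{G}}
\def\U{\mathcal{U}}
\def\R{\mathbb{R}}
\def\S{\mathbb{S}}
\def\<{\langle}
\def\>{\rangle}
\def\tO{\widetilde O}
\def\opt{{\rm opt}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}

\title{A Gram-preconditioned augmented Lagrangian method for semidefinite programming with $\tO(\sqrt{n/\epsilon})$ iteration complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tang and Toh recently weighted the penalty of the augmented Lagrangian method (ALM) by the inverse Gram matrix of the Burer--Monteiro constraint Jacobian. This Gram matrix inherits the sparsity of the constraints. We show that the weight improves the exponent in the first-order complexity of semidefinite programming (SDP). Take any SDP of order $n$ with a smooth convex objective and a KKT point whose size is bounded by known constants. A barrier version of the method reaches relative accuracy $\epsilon$ in $\tO(\sqrt{n/\epsilon})$ first-order iterations in total, with $O(\log(1/\epsilon))$ factorizations of Gram matrices. Nondegeneracy, strict complementarity and error bounds are not needed. For a linear objective, a primal guarantee holds even when no Lagrange multiplier exists. In contrast, deterministic methods that use the constraints only through products and Euclidean projections, such as ADMM, need $\Omega(1/\epsilon)$ iterations when $\epsilon\geq n^{-2}$. For a linear objective our method runs on sparse Cholesky factorizations, whatever the rank of the solution. When the data are local on a planar graph of bounded degree, it takes $\tO(n^2/\sqrt\epsilon)$ exact arithmetic operations and $\tO(n)$ storage.
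\end{abstract}

\noindent{\bf keywords:} Semidefinite programming, Augmented Lagrangian method, Preconditioner, Iteration complexity

\section{Introduction}

We write $\S^n$ for the real symmetric matrices of order $n$ and $\S^n_+$ for the positive semidefinite ones. The spectral and nuclear norms are $\|\cdot\|_2$ and $\|\cdot\|_*$, and $\|y\|_W^2:=y^\top Wy$. The notation $\tO$ hides powers of $\log(n/\epsilon)$. Our subject is the problem
\begin{equation}\label{SDP}
\opt:=\min\left\{f(X):\ \A(X)=b,\ X\in\S^n_+\right\},\tag{SDP}
\end{equation}
where $\A(X)=[\<A_1,X\>;\ldots;\<A_m,X\>]$ with linearly independent $A_i\in\S^n$. The function $f:\S^n\to\R$ is convex, and $\|\nabla f(X)-\nabla f(X')\|_2\le L_f\|X-X'\|_*$ for all $X,X'$.

Algorithms for \eqref{SDP} trade the cost of their linear algebra against their dependence on the accuracy $\epsilon$. Interior-point methods (IPM) need $\tO(\sqrt n)$ iterations; see \cite{JKLPS,Faster,SZ} for recent bounds. They work with the Schur complement $[\tr(A_iXA_jX)]$, which is dense even for sparse data. First-order methods work with $\A\A^*$ or with no linear system at all. For smoothing \cite{Nes07,LLM,Ren}, first-order ALM \cite{Xu} and the alternating direction method of multipliers (ADMM) \cite{SYZZ}, the general bounds are of order $1/\epsilon$.

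Tang and Toh \cite{TT26} proposed a third kind of linear algebra. Their preconditioned ALM (PALM) uses the Burer--Monteiro factorization $X=RR^\top$ \cite{BM}, and weights the penalty by the inverse of the Gram matrix
\begin{equation}\label{gram}
M(X):=\big[\tr(A_iXA_j)\big]_{i,j=1}^m=\big[\<A_iR,A_jR\>\big]_{i,j=1}^m .
\end{equation}
An entry of $M(X)$ vanishes unless $A_i$ and $A_j$ have a nonzero row in common, so $M(X)$ often has a sparse Cholesky factor. They report large speedups on degenerate problems and prove that the KKT residual tends to zero, without a rate. They also ask whether such weights can accelerate convex methods when the solution has high rank, and how inequality constraints should be preconditioned.

We prove that this weight reduces the dependence on the accuracy from $1/\epsilon$ to $1/\sqrt\epsilon$, with all inner iterations counted. Suppose that \eqref{SDP} has a KKT point, that is, a feasible $X^*$ and a vector $\lambda^*$ such that
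\begin{equation}\label{KKT}
S^*:=\nabla f(X^*)-\A^*(\lambda^*)\succeq0,\qquad \<S^*,X^*\>=0 .
\end{equation}
Suppose also that we know $\tau,\Lambda>0$ with
\begin{equation}\label{bounds}
\tr X^*\le\tau,\qquad \max\{\|S^*\|_2,\ \|\nabla f(0)\|_2,\ L_f\tau\}\le\Lambda .
\end{equation}
We call $(X,E,\lambda,g)$ an \emph{$\epsilon$-solution} if
\begin{align}
&X,E\in\S^n_+,\quad \A(X-E)=b,\quad \tr E\le\epsilon\tau,\quad |f(X)-\opt|\le\epsilon\Lambda\tau,\label{psol}\\
&g-\A^*(\lambda)\succeq-\epsilon\Lambda I,\qquad b^\top\lambda-f^*(g)\ge\opt-\epsilon\Lambda\tau.\label{dsol}
\end{align}
Here $f^*$ is the convex conjugate, so that $g=C$ and $f^*(g)=0$ when $f=\<C,\cdot\>$. By \eqref{psol}, $X$ lies within nuclear distance $\epsilon\tau$ of the affine space $\{\A(X)=b\}$. In particular $\|\A(X)-b\|\le\epsilon\tau\|\A\|$, however the constraints are scaled.

Our results are the following.
\begin{itemize}
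\item Under \eqref{KKT} and \eqref{bounds}, a version of PALM finds an $\epsilon$-solution in $\tO(\sqrt{n/\epsilon})$ inner iterations, using $O(\log(1/\epsilon))$ Gram matrices (Theorem~\ref{main}). These counts do not depend on $m$, on the rank of $X^*$, or on the conditioning of $\A$ or $M(X^*)$. The matrix $M(X^*)$ may be singular.
\item For a linear objective, a primal guarantee needs only an optimal solution with a known trace bound (Corollary~\ref{nomult}).
\item For $\epsilon\ge n^{-2}$, deterministic methods that only evaluate $\A$ and $\A^*$ need $\Omega(1/\epsilon)$ evaluations, even if $\A\A^*=I$ (Theorem~\ref{lower}). At $\epsilon=n^{-2}$ this is $\Omega(n^2)$, against $\tO(n^{3/2})$ iterations with the Gram weight.
\item For a linear objective, an iteration costs polylogarithmically many sparse Cholesky factorizations of order $n$, plus products with $\A$ and $\A^*$ and substitutions with the Gram factor (Theorem~\ref{sparse}). For data that are local on a planar graph of bounded degree, the total is $\tO(n^2/\sqrt\epsilon)$ operations and $\tO(n)$ storage (Corollary~\ref{planar}).
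\end{itemize}

\begin{table}[h]
\centering\small
\begin{tabular}{|l|ccc|}
\hline
method & matrix of order $m$ & factorizations & iterations\\ \hline
ADMM, smoothing, ALM & $[\tr(A_iA_j)]$ or none & at most $1$ & order $1/\epsilon$\\
Algorithm~\ref{outer} & $[\tr(A_iXA_j)]$ & $O(\log(1/\epsilon))$ & $\tO(\sqrt{n/\epsilon})$\\
classical IPM & $[\tr(A_iXA_jX)]$, dense & $\tO(\sqrt n)$ & $\tO(\sqrt n)$\\ \hline
\end{tabular}
\caption{General complexity bounds. The constants omitted in the first row usually involve the Euclidean size of a dual solution, and $\|S^*\|_F$ can be as large as $\sqrt n\,\Lambda$.}
\end{table}

Faster rates have been obtained before in other settings. ADMM, the primal--dual hybrid gradient method (PDHG) and gradient descent on low-rank ALM subproblems converge linearly near strictly complementary solutions \cite{KJY,Jiang,DLY}, with constants that depend on the instance. See also \cite{DY} on global linear convergence of a log-det variant of PDHG. Preconditioners for the Schur complement that exploit low rank or nondegeneracy are studied in \cite{TK,CZ}. An IPM can also avoid forming that matrix by running conjugate gradients to termination. This takes $\tO(m\sqrt n)$ iterations in exact arithmetic, which is more than our bound when $\epsilon\gg m^{-2}$. Closest in aim is the work of Xiong and Freund \cite{XF}, who rescale PDHG by the barrier Hessian at a central point. For SDP, the rescaled $\A\A^*$ is again a Schur complement.

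Our algorithm is not the solver of \cite{TT26}. It keeps the weighted penalty and, in averaged form, the multiplier update. It replaces gradient descent on $R$ by an accelerated method with a barrier, so its iterates have full rank and are stored implicitly. Operation counts refer to exact arithmetic. We have not optimized the constants, and we report no experiments.

Section~\ref{Sec-alg} develops the algorithm and states the complexity bounds. Section~\ref{Sec-solver} gives the sparse implementation, Section~\ref{Sec-ex} applies it to two classes of problems, and Section~\ref{Sec-conc} lists open questions. Theorems~\ref{main} and~\ref{lower} are proved in Appendices~\ref{App-main} and~\ref{App-lower}.

\section{Algorithmic design}\label{Sec-alg}

We first explain what the Gram weight offers, and then build the algorithm around it.

\subsection{The Gram weight}

An iteration of PALM \cite{TT26} chooses $W^k\approx M(X^k)^{-1}$, minimizes
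\[
f(X)-\<\lambda^k,\A(X)-b\>+\frac\beta2\|\A(X)-b\|^2_{W^k}
\]
over $X=RR^\top$, and sets $\lambda^{k+1}=\lambda^k-\beta W^k(\A(X^{k+1})-b)$. For $y\in\R^m$ and $H=\A^*(y)$, definition \eqref{gram} gives
\begin{equation}\label{gramid}
\|y\|^2_{M(X)}=\<H^2,X\>=\|HX^{1/2}\|_F^2,\qquad M(X)y=\tfrac12\A(HX+XH).
\end{equation}
Thus $M(X)$ is linear and monotone in $X$, and it is positive definite when $X\succ0$. Three consequences drive the analysis. Let $\delta$ denote the current accuracy.
\begin{itemize}
\item We have $\|S^*X^{1/2}\|_F^2\le\|S^*\|_2\<S^*,X\>$. Hence the multiplier error is $O(\sqrt\delta)$ in the norm of $M(X^k)$, even when it is large in the Euclidean norm. A constant $\beta$ is then enough to halve $\delta$.
\item With a barrier, $X^k$ dominates all nearly optimal points up to a factor $O(n)$, as central points do in an IPM. One linear inequality keeps the inner iterates in this region. There the weight $W^k$ stays valid, and the subproblem has condition number $\tO(n/\delta)$.
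\item The resulting primal residual is only $O(\sqrt\delta)$, but it is measured in the inverse Gram norm. One Gauss--Newton step on the factor, of the kind used for the retraction in \cite{TT24}, reduces the infeasibility to $O(\delta)$.
\end{itemize}

\subsection{Preconditioned ALM with a barrier}

Replacing $b$ by $b/\tau$ and $f$ by $f(\tau\,\cdot)/(\Lambda\tau)$, we assume $\tau=\Lambda=1$. Fix
\[
\beta:=400,\qquad q:=\lceil\log_2(100n)\rceil,\qquad \delta_k:=2^{-k}.
\]
For $\delta>0$, the function
\begin{equation}\label{chi}
\chi_\delta(s):=\frac1n\left(\frac\delta s+\Big(\frac\delta s\Big)^q\right)
\end{equation}
is a decreasing bijection of $(0,\infty)$. We apply it to positive definite matrices through their eigenvalues. Let $\psi_\delta$ be a convex spectral function on $\{X\succ0\}$ with $\nabla\psi_\delta(X)=-\chi_\delta^{-1}(X)$. For $T\succ0$, the minimizer of $\<T,X\>+\psi_\delta(X)$ is then $X=\chi_\delta(T)$. The function $\psi_\delta$ is never evaluated. The first term in \eqref{chi} corresponds to the logarithmic barrier, which was combined with ADMM in \cite{ABIP}. The second corresponds to the $\ell_{1-1/q}$ regularizer of \cite{ALO}.

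The $k$-th outer iteration starts from a multiplier $\lambda^k$, a shifted dual slack matrix $T^k\succ0$, and $X^k=\chi_{\delta_k}(T^k)$. Put $\delta:=\delta_{k+1}$ and
\begin{align}
r(X)&:=\A\big(X-\tfrac\delta nI\big)-b,\notag\\
\phi(X)&:=f(X)-\<\lambda^k,r(X)\>+\frac\beta2\|r(X)\|^2_{W^k}+2\delta\tr X,\label{phi}\\
\D&:=\{X\succ0:\ \<T^k,X\>\le100\delta\}.\notag
\end{align}
The subproblem is to minimize $\phi+\psi_\delta$ over $\D$. Algorithm~\ref{outer} states the outer loop. Its parameter $\omega\ge1$ allows inexact weights, and an exact Cholesky factorization gives $\omega=1$.

\begin{algorithm}
\caption{Preconditioned ALM with a barrier for \eqref{SDP}}\label{outer}
\begin{algorithmic}
\STATE {\bf Initialization}: $g^0:=\nabla f(0)$, $\lambda^0:=0$, $T^0:=g^0+2I$, $X^0:=\chi_1(T^0)$, $K:=\lceil\log_2(80/\epsilon)\rceil$.
\FOR{$k=0,\ldots,K-1$}
\STATE 1. Choose $W^k$ with $M(X^k)^{-1}\preceq W^k\preceq\omega M(X^k)^{-1}$.
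\STATE 2. Run Algorithm~\ref{inner} to get $(X^{k+1},T^{k+1},\lambda^{k+1},g^{k+1})$. Set $r^{k+1}:=r(X^{k+1})$.
\ENDFOR
\STATE {\bf Averaging}: with $w_k:=4^k/\sum_{i=1}^K4^i$, set
\[
\bar X:=\sum_{k=0}^Kw_kX^k,\qquad \bar r:=\sum_{k=1}^Kw_kr^k,\qquad \bar\delta:=\sum_{k=1}^Kw_k\delta_k .
\]
\STATE {\bf Gauss--Newton step}: with $N:=\frac12\A^*(M(\bar X)^{-1}\bar r)$, set
\[
\widehat X:=(I-N)\bar X(I-N),\qquad E:=w_0X^0+\tfrac{\bar\delta}nI+N\bar XN .
\]
\STATE {\bf Output}: $(\widehat X,E,\lambda^K,g^K)$.
\end{algorithmic}
\end{algorithm}

We solve the subproblem by accelerated dual averaging \cite{Tseng,Nes13}, with parameters
\begin{equation}\label{kappa}
\kappa:=\frac{100q(2+\beta\omega n)}\delta,\qquad \alpha:=\frac1{\sqrt{2\kappa}},\qquad \xi:=\frac{\alpha\delta}{8\kappa}.
\end{equation}
Its basic operation, ${\rm Step}(G)$, approximately minimizes $\<G,X\>+\psi_\delta(X)$ over $\D$. It finds by bisection a number $t\ge0$ such that
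\begin{equation}\label{step}
\begin{gathered}
T:=G+tT^k\succ0,\qquad X:=\chi_\delta(T)\in\D,\\
t=0\quad\mbox{or}\quad 100\delta-\<T^k,X\>\le\frac\xi{1+t},
\end{gathered}
\end{equation}
and returns $X$. We write $\ell[Y]:=\phi(Y)+\<\nabla\phi(Y),\cdot-Y\>$ for the tangent of $\phi$ at $Y$.

\begin{algorithm}
\caption{Inner solver for the $k$-th subproblem}\label{inner}
\begin{algorithmic}
\STATE {\bf Initialization}: $\ell_0:=\ell[X^k]$, $X_0:=U_0:={\rm Step}(\nabla\ell_0)$.
\FOR{$j=0,1,\ldots$}
\STATE 1. If $\phi(X_j)-\ell_j(X_j)\le\delta/2$, stop.
\STATE 2. $Y_j:=(1-\alpha)U_j+\alpha X_j$ and $\ell_{j+1}:=(1-\alpha)\ell_j+\alpha\ell[Y_j]$.
\STATE 3. $X_{j+1}:={\rm Step}(\nabla\ell_{j+1})$ and $U_{j+1}:=(1-\alpha)U_j+\alpha X_{j+1}$.
\ENDFOR
\STATE {\bf Output}: $X^{k+1}:=X_j$, and the matrix $T^{k+1}$ of \eqref{step} that produced it. The function $\ell_j$ is a convex combination of tangents $\ell[Y]$. Let $g^{k+1}$ and $\lambda^{k+1}$ be the same combinations of $\nabla f(Y)$ and of $\lambda^k-\beta W^kr(Y)$.
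\end{algorithmic}
\end{algorithm}

\subsection{Extension to inequality constraints}

Constraints $\B(X)\ge c$ with $c\in\R^p$ can be written as $\B(X)-y=c$, where $\Diag(X,\Diag(y))\in\S^{n+p}_+$. This is an instance of \eqref{SDP} with block diagonal data, and all iterates of Algorithm~\ref{outer} stay block diagonal. The Gram matrix is that of the map $(\A,\B)$ at $X$, plus $\Diag(0,y)$. So inequalities are preconditioned by adding the current slacks to the diagonal. The results below apply with $n+p$ in place of $n$, provided that $\tau$ includes the sum of the optimal slacks and $\Lambda$ bounds their multipliers.

\subsection{Convergence analysis}

We make a single assumption.

\begin{assumption}\label{ass}
Problem \eqref{SDP} has a KKT point \eqref{KKT}, and numbers $\tau,\Lambda$ satisfying \eqref{bounds} are given.
\end{assumption}

\begin{theorem}\label{main}
Let Assumption~\ref{ass} hold and let $0<\epsilon\le1/2$. Then Algorithm~\ref{outer} returns an $\epsilon$-solution. It uses $\lceil\log_2(80/\epsilon)\rceil$ weight matrices and one linear system with the matrix $M(\bar X)$. The total number of inner iterations is
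\[
O\left(\sqrt{\frac{\omega\,n\log(2n)}\epsilon}\ \log\frac{\omega n}\epsilon\right).
\]
Each inner iteration needs $O(1)$ evaluations of $f,\nabla f,\A,\A^*$ and products with $W^k$, and $O(\log(\omega n/\epsilon))$ definiteness tests and evaluations of $\chi_\delta$. All hidden constants are absolute.
\end{theorem}

Degenerate problems may have no multiplier, or only very large ones. For a linear objective we can do without it.

\begin{corollary}\label{nomult}
Let $f=\<C,\cdot\>$ and $0<\epsilon\le1/2$. Suppose only that \eqref{SDP} has an optimal solution of trace at most a given $\tau$. With $\tO(\sqrt{n/\epsilon})$ inner iterations and $O(\log^2(1/\epsilon))$ factorizations of Gram matrices of order $m+1$, one can find $X,E\in\S^n_+$ such that
\[
\A(X-E)=b,\qquad\tr E\le\epsilon\tau,\qquad\<C,X\>\le\opt+\epsilon\tau\|C\|_2 .
\]
\end{corollary}

\begin{proof}
If $C=0$, apply Theorem~\ref{main} with $\lambda^*=0$. Otherwise scale so that $\tau=\|C\|_2=1$, which gives $\opt\in[-1,1]$. For $v\in[-1,1]$, consider the problem of order $n+1$ with zero objective and constraints $\A(X)=b$, $\<C,X\>+s=v$, $s\ge0$. If $v\ge\opt$, it satisfies Assumption~\ref{ass} with trace bound $3$, $\lambda^*=0$ and $\Lambda=1$.

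Run Algorithm~\ref{outer} on it with accuracy $\epsilon/4$ and $\omega=1$. Accept $v$ if the run ends within the bounds of Theorem~\ref{main} and its matrix $E$ has trace at most $3\epsilon/4$. Every $v\ge\opt$ is accepted, so $O(\log(1/\epsilon))$ bisection steps give an accepted $v\le\opt+\epsilon/4$. The output of any completed run satisfies the linear constraints in the sense of identity \eqref{exact} in Appendix~\ref{App-main}. Its leading blocks therefore satisfy $\A(X-E)=b$ and $\<C,X\>\le v+3\epsilon/4$.
\end{proof}

The next theorem shows that the weight $(\A\A^*)^{-1}$ cannot give such a bound. Its instances have $\A\A^*=I$, so a Euclidean projection onto the affine space costs two evaluations.

\begin{theorem}\label{lower}
Let $n$ be even and $n^{-2}\le\epsilon\le10^{-3}$. Consider a deterministic method that receives $C,b,\tau,\Lambda$, performs arbitrary computations, and accesses $\A$ through fewer than $\lfloor1/(1000\epsilon)\rfloor$ evaluations of $\A$ and $\A^*$. Then there is an instance with $f=\<C,\cdot\>$ and $\A\A^*=I$, satisfying Assumption~\ref{ass}, on which the output $X$ fails \eqref{psol} for every $E$.
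\end{theorem}

\begin{remark}
For nonlinear $f$ and $n\gtrsim\epsilon^{-1/2}$, deterministic first-order methods need $\Omega(\epsilon^{-1/2})$ gradients whatever preconditioner they use. Indeed, let the only constraint be $X_{11}=1$, and let $f$ depend only on the rest of the first column. This is unconstrained smooth convex minimization in $\R^{n-1}$, to which the lower bound of \cite{NY} applies. We do not know whether the factor $\sqrt n$ in Theorem~\ref{main} is necessary.
\end{remark}

\section{Description of a sparse solver}\label{Sec-solver}

For dense data, $\chi_\delta(T)$ costs one eigendecomposition, as the projection in ADMM does. For sparse data we can avoid eigendecompositions, because $\chi_\delta$ is rational and only some entries of $\chi_\delta(T)$ are needed. Jiang and Vandenberghe \cite{JV} used sparse Cholesky factorizations and a scalar search in this way for the logarithmic barrier.

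Let $f=\<C,\cdot\>$. Let $\G$ be a graph on $\{1,\ldots,n\}$ that joins $u\ne w$ whenever $C_{uw}\ne0$, or $(A_i)_{uw}\ne0$, or $(A_i)_{uv}(A_j)_{vw}\neq0$ for some $i,j,v$. The entries of $X$ on $\G$, diagonal included, determine $f(X)$, $\A(X)$ and $M(X)$. Fix elimination orderings for $\G$ and for the pattern of $M(X)$, and define:
\begin{itemize}
\item $z_A$, the number of nonzeros in $C,A_1,\ldots,A_m$;
\item $c_S$ and $z_S$, the operation count and the factor size of a Cholesky factorization with pattern $\G$;
\item $c_M$ and $z_M$, the cost of assembling and factorizing $M(X)$ from these entries, and the size of its factor.
\end{itemize}

\begin{theorem}\label{sparse}
Let $f$ be linear and let Assumption~\ref{ass} hold. Algorithm~\ref{outer} with $\omega=1$ can be implemented with
\[
\tO\Big(\sqrt{n/\epsilon}\,(c_S+z_M+z_A)+c_M\Big)\ \mbox{operations and }\ \tO(z_S+z_M+z_A)\ \mbox{storage}.
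\]
The output matrices $\widehat X$ and $E$ are represented by the sparse matrices $N,T^0,\ldots,T^K$. They can be applied to a vector in $\tO(z_S)$ operations.
\end{theorem}

\begin{proof}
Every matrix $T$ tried in \eqref{step} is a linear combination of $C$, $I$ and the $A_i$, so it has pattern $\G$. A Cholesky factorization tests whether $T\succ0$. Over the ring $\R[z]/(z^q)$ we have
\[
Q:=(T-zI)^{-1}=\sum_{i=0}^{q-1}z^iT^{-i-1}.
\]
Hence the entries of $Q$ on $\G$ give those of $\chi_\delta(T)$.

Factorize $T-zI=L\Diag(\pi)L^\top$ over this ring, with $L$ unit lower triangular. The pivots $\pi_v$ have positive constant terms and are therefore invertible. The matrix $L^\top Q=\Diag(\pi)^{-1}L^{-1}$ is lower triangular, which gives the selected inversion recurrence \cite{ET}
\[
Q_{vu}=\frac{I_{vu}}{\pi_v}-\sum_{w>v}L_{wv}Q_{wu}\qquad(u\ge v).
\]
Apply it for $v=n,\ldots,1$, first for the indices $u>v$ in the pattern of column $v$ of $L$, and then for $u=v$. The indices in a column of $L$ form a clique of the filled graph, so every entry on the right has already been computed. This takes $O(q^2c_S)$ real operations and $O(qz_S)$ storage.

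We store the primal iterates on $\G$ only. A product with $W^k$ costs $O(z_M)$, and $K+1$ Gram matrices are factorized. The bounds now follow from Theorem~\ref{main}. A product with $\widehat X$ or $E$ needs two products with $N$, and $q$ solves with each factorized $T^k$.
\end{proof}

\section{Examples}\label{Sec-ex}

\subsection{Problems on planar graphs}

Fix constants $d$ and $h$. We call the data \emph{planar local} if we are given a planar graph $\Gamma$ on $\{1,\ldots,n\}$, of maximum degree at most $d$, with two properties:
\begin{itemize}
\item the nonzero entries of $C$ and of the $A_i$ join vertices at distance at most $h$;
\item for all but at most $h$ constraints, the nonzero rows of $A_i$ lie in a ball of radius $h$.
\end{itemize}
The coefficients are arbitrary. Prescribing the edge lengths of a planar mesh of bounded degree, together with a trace constraint, is an example.

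\begin{corollary}\label{planar}
For a linear objective and planar local data, the outputs of Theorem~\ref{main} and of Corollary~\ref{nomult} can be computed, under their respective assumptions, with $\tO(n^2/\sqrt\epsilon)$ operations and $\tO(n)$ storage. They are represented as in Theorem~\ref{sparse}, and the entries of the primal matrix on the data pattern are obtained explicitly.
\end{corollary}

\begin{proof}
Let $\G$ join all pairs at distance at most $3h$. The entries of $\bar X$ on $\G$ then determine those of $\widehat X$ on the data pattern. Place each local constraint at the center of its ball. By linear independence, each vertex receives $O(1)$ constraints. Order the exceptional constraints last; this includes the one added in Corollary~\ref{nomult}.

Both $\G$ and the remaining pattern of $M(X)$ are now graphs with $O(1)$ nodes per vertex of $\Gamma$, in which adjacent nodes are at distance at most $3h$. Take any $\nu$ of their nodes. The vertices within distance $3h$ of these nodes induce a planar graph of size $O(\nu)$. By the weighted separator theorem \cite{LT}, it has a separator of size $O(\sqrt\nu)$ that is balanced for the chosen nodes. The $O(\sqrt\nu)$ chosen nodes within distance $3h$ of this separator form a balanced separator of the subgraph.

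Generalized nested dissection \cite{LRT} therefore gives $c_S,c_M=O(n^{3/2})$ and $z_S,z_M=O(n\log n)$. Since $z_A=O(n)$, Theorem~\ref{sparse} gives the result.
\end{proof}

For comparison, when $m$ is of order $n$, a single dense Schur complement already has order $n^2$ entries.

\subsection{Lov\'asz Theta problem}

The motivating example of \cite{TT26} is a nearly degenerate instance of
\[
-\vartheta=\min\left\{-\<{\bf 1}{\bf 1}^\top,X\>:\ \tr X=1,\ X_{uv}=0\ \mbox{for each edge }uv,\ X\in\S^n_+\right\}.
\]
Let the graph have maximum degree $d$. The problem and its dual are strictly feasible, so a KKT point exists. The matrix $S^*+{\bf 1}{\bf 1}^\top$ is positive semidefinite, has diagonal entries $\vartheta$, and has the pattern of the graph. Hence $\|S^*\|_2\le(d+1)\vartheta$. Since $n/(d+1)\le\vartheta\le n$, Assumption~\ref{ass} holds with $\tau=1$ and $\Lambda=(d+1)n\le(d+1)^2\vartheta$.

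By \eqref{dsol} and weak duality, $|b^\top\lambda+\vartheta|\le\epsilon\Lambda$. Thus $\vartheta$ is computed to relative error $\eta$ in $\tO((d+1)\sqrt{n/\eta})$ inner iterations, however ill-conditioned the constraint Jacobian is at the solution.

The dense cost matrix does not obstruct Theorem~\ref{sparse}. Every $T$ in \eqref{step} has the form $T'-aa^\top$ with $T'$ sparse, and $(T-zI)^{-1}$ is the leading block of the inverse of
\[
\begin{bmatrix}T'-zI&a\\a^\top&1\end{bmatrix}.
\]
This matrix has one dense row, which we eliminate last. For planar graphs of bounded degree, the total cost is therefore $\tO(n^2/\sqrt\eta)$ operations and $\tO(n)$ storage.

\section{Conclusion}\label{Sec-conc}

Refreshed logarithmically many times, the Gram weight of Tang and Toh reduces the first-order complexity of SDP from order $1/\epsilon$ to $\tO(\sqrt{n/\epsilon})$. This needs only a KKT point of known size, and it covers degenerate problems, solutions of high rank, smooth convex objectives and inequality constraints. Three questions remain open. The first is whether the factor $\sqrt n$ can be reduced. The second is whether a momentum method on a thin factor $R$ attains a similar rate. The third is how the selected inversion of Section~\ref{Sec-solver} behaves in floating point arithmetic.

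\appendix

\section{Proof of Theorem~\ref{main}}\label{App-main}

Throughout, $\tau=\Lambda=1$, so $L_f\le1$. We write $M_k:=M(X^k)$ and $g^*:=\nabla f(X^*)$. Note that $\|g^*\|_2\le2$ and $\|\A^*(\lambda^*)\|_2\le3$.

\subsection{Preliminaries and the invariant}

Let $h\ge0$ be a differentiable function on $\S^n$ such that $h(X')\le h(X)+\<\nabla h(X),X'-X\>+\frac12\|X'-X\|^2$ for some norm. Minimizing the right side over $X'$ gives the first of the following bounds, and substituting it back gives the second:
\begin{equation}\label{sqrt}
\|\nabla h(X)\|_{\rm dual}^2\le2h(X),\qquad \sqrt{h(X')}\le\sqrt{h(X)}+\tfrac1{\sqrt2}\|X'-X\| .
\end{equation}
With the nuclear norm, this applies to $D(g,X):=f(X)+f^*(g)-\<g,X\>\ge0$ as a function of $X$. Expanding the definition gives
\begin{equation}\label{four}
\<g-g',X-X'\>=D(g,X')+D(g',X)-D(g,X)-D(g',X').
\end{equation}
The function
\begin{equation}\label{P}
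P(X):=\<S^*,X\>+D(g^*,X)=f(X)-\opt-\<\lambda^*,\A(X)-b\>
\end{equation}
is convex, and it is nonnegative on $\S^n_+$.

\begin{lemma}\label{lemchi}
Let $T\succ0$ and $X=\chi_\delta(T)$. Then:
\begin{itemize}
\item[(a)] $\<T,X\>\le\delta(1+\tr X)$ and $\<(T-2\delta I)^2,X\>\le\frac\delta n\tr T+4\delta^2\tr X$.
\item[(b)] If $\tr X\le100$, then $T\succeq\frac\delta2I$, and the derivative $\chi_\delta'(T)$ of the matrix function satisfies
\[
0<-\<H,\chi_\delta'(T)[H]\>\le\frac{2q}\delta\<H^2,X\>\qquad\mbox{for all }0\ne H\in\S^n .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $w=\delta/s$ we have $w^{q-1}\le w+w^q$, and hence $(s-\delta)\chi_\delta(s)\le\delta/n$. It follows that $(s-2\delta)^2\chi_\delta(s)$ is at most $s\delta/n$ for $s\ge2\delta$. For $s<2\delta$ it is at most $4\delta^2\chi_\delta(s)$. Sum these inequalities over the eigenvalues of $T$.

(b) Each eigenvalue $s_i$ of $T$ satisfies $(\delta/s_i)^q\le100n\le2^q$, so $s_i\ge\delta/2$. In an eigenbasis of $T$, the Daleckii--Krein formula \cite[Theorem V.3.3]{Bhatia} gives
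\[
-\<H,\chi'_\delta(T)[H]\>=\sum_{i,j}c_{ij}H_{ij}^2,
\]
where $c_{ij}>0$ is the mean of the scalar function $-\chi_\delta'$ between $s_i$ and $s_j$. This function is convex and is at most $q\chi_\delta(s)/s$. Therefore $c_{ij}\le\frac{2q}\delta\cdot\frac12(\chi_\delta(s_i)+\chi_\delta(s_j))$, which gives the claim.
\end{proof}

Define $Z^k:=X^*+\frac{\delta_k}nI$ and the potential
\[
V_k:=\<T^k,Z^k\>+D(g^k,Z^k)+P(X^k)+\delta_k\tr X^k,
\]
whose four terms are nonnegative. We prove by induction that
\begin{equation}\label{Hk}
T^k=g^k-\A^*(\lambda^k)+2\delta_kI\succ0,\qquad V_k\le18\delta_k .\tag{H$_k$}
\end{equation}
For $k=0$ we have $I\preceq T^0\preceq3I$, $\tr X^0\le2$ and $\tr Z^0\le2$. The four terms of $V_0$ are thus at most $6$, $2$, $2+\frac92$ and $2$, and (H$_0$) holds.

In the next two subsections we assume \eqref{Hk} and write $\delta=\delta_{k+1}\le\frac12$ and $W=W^k$. From \eqref{Hk} and \eqref{sqrt},
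\begin{equation}\label{cons}
\begin{gathered}
\tr X^k\le18,\qquad\tr T^k\le18n,\\
\|g^k-\nabla f(Z^k)\|_2\le6\sqrt{\delta_k},\qquad\|g^k-g^*\|_2\le7\sqrt{\delta_k}.
\end{gathered}
\end{equation}
Lemma~\ref{lemchi} gives $T^k\succeq\delta I$ and $\<T^k,X^k\>\le38\delta$. Also $\<T^k,Z^{k+1}\>\le V_k\le36\delta$. So $X^k$ and $Z^{k+1}$ belong to $\D$.

\subsection{The inner loop}

Define the norm $\|H\|_\phi^2:=\|H\|_*^2+\beta\|\A(H)\|_W^2$. By \eqref{phi},
\begin{equation}\label{smooth}
0\le\phi(X)-\ell[Y](X)\le\tfrac12\|X-Y\|_\phi^2\qquad\mbox{for all }X,Y\in\S^n .
\end{equation}

\begin{lemma}\label{lemsc}
Every $X\in\D$ satisfies $\tr X\le100$, $X\preceq50nX^k$ and $\|X\|_\phi^2\le4\kappa$. Moreover, $\psi_\delta$ is $\frac1\kappa$-strongly convex on $\D$ with respect to $\|\cdot\|_\phi$.
\end{lemma}

\begin{proof}
The trace bound follows from $T^k\succeq\delta I$. The matrix $(T^k)^{1/2}X(T^k)^{1/2}$ has trace at most $100\delta$, so $X\preceq100\delta(T^k)^{-1}$. By \eqref{chi}, $X^k\succeq\frac{2\delta}n(T^k)^{-1}$. Hence $X\preceq50nX^k$, and
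\begin{equation}\label{dom}
M(X)\preceq50nM_k\preceq50\omega nW^{-1}.
\end{equation}
By \eqref{gramid}, $\<y,\A(X)\>\le\|y\|_{M(X)}\sqrt{\tr X}$ for all $y$. So $\|\A(X)\|_W^2\le5000\omega n$. Since $q\ge7$, we get $\|X\|_\phi^2\le5000(2+\beta\omega n)=50\kappa\delta/q\le4\kappa$.

Write $X=\chi_\delta(T)$. The Hessian of $\psi_\delta$ at $X$ is the inverse of $-\chi_\delta'(T)$. The Cauchy--Schwarz inequality and Lemma~\ref{lemchi}(b) give, for all $H,F\in\S^n$,
\[
\<H,F\>^2\le\frac{2q}\delta\,\<H^2,X\>\ \nabla^2\psi_\delta(X)[F,F].
\]
If $\|H\|_2\le1$, then $\<H^2,X\>\le100$, and the supremum of the left side over such $H$ is $\|F\|_*^2$. If $H=\A^*(y)$ with $\|y\|_{W^{-1}}\le1$, then $\<H^2,X\>\le50\omega n$ by \eqref{dom}, and the supremum is $\|\A(F)\|_W^2$. Together these give $\|F\|_\phi^2\le\kappa\nabla^2\psi_\delta(X)[F,F]$.
\end{proof}

\begin{lemma}\label{lemstep}
Let $G$ be a convex combination of gradients $\nabla\phi(Y)$ with $Y\in\D$. Then ${\rm Step}(G)$ can be computed with $O(\log\kappa)$ definiteness tests and evaluations of $\chi_\delta$. Its output $X$ satisfies, for all $X'\in\D$,
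\begin{equation}\label{three}
\<G,X'\>+\psi_\delta(X')\ge\<G,X\>+\psi_\delta(X)+\frac1{2\kappa}\|X'-X\|_\phi^2-\xi .
\end{equation}
\end{lemma}

\begin{proof}
We have $\nabla\psi_\delta(X)=-G-tT^k$, and $t\<T^k,X'-X\>\le\xi$ by \eqref{step}. So \eqref{three} follows from Lemma~\ref{lemsc}.

For the cost, we first bound $G$. For $Y\in\D$,
\[
\nabla\phi(Y)=T^k-2\delta I+\nabla f(Y)-g^k+\beta\A^*(y),\qquad y:=W\A(Y-Z^{k+1}).
\]
The first four terms have spectral norm $O(n)$ by \eqref{cons}. For the last term, \eqref{gramid} and Lemma~\ref{lemsc} give
\[
\lambda_{\min}(X^k)\|\A^*(y)\|_F^2\le\|y\|^2_{M_k}\le\omega\|\A(Y-Z^{k+1})\|_W^2\le16\omega\kappa/\beta,
\]
and $\lambda_{\min}(X^k)\ge\delta/(9n^2)$. Since $\omega,n,1/\delta\le\kappa$, we get $\|G\|_F\le\kappa^{O(1)}$.

Let $p(t):=\<T^k,\chi_\delta(G+tT^k)\>$ if $G+tT^k\succ0$, and $p(t):=+\infty$ otherwise. On its domain, $p$ is continuous and strictly decreasing, and it tends to $+\infty$ at the left end. If $p(0)\le100\delta$, we return $t=0$. Otherwise let $\bar t:=1+\|G\|_F/\delta$. Then $G+\bar tT^k\succeq T^k\succeq\delta I$, so $\tr\chi_\delta(G+\bar tT^k)\le2$, and $p(\bar t)\le3\delta$ by Lemma~\ref{lemchi}(a). Hence $p(t^*)=100\delta$ for some $t^*\in(0,\bar t)$.

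For $t\ge t^*$ the matrix $\chi_\delta(G+tT^k)$ lies in $\D$, and Lemma~\ref{lemchi}(b) gives
\[
|p'(t)|\le\frac{2q}\delta\|T^k\|_2\,p(t)\le3600qn .
\]
So the upper end of the bisection interval satisfies \eqref{step} after $O(\log(qn\bar t/\xi))=O(\log\kappa)$ steps.
\end{proof}

\begin{lemma}\label{leminner}
Algorithm~\ref{inner} stops after $O(\sqrt\kappa\log\kappa)$ iterations.
\end{lemma}

\begin{proof}
All $X_j,Y_j,U_j$ lie in the convex set $\D$. Write $\psi=\psi_\delta$, $a_j:=\|X_{j+1}-X_j\|_\phi^2$, and
\[
\gamma_j:=(\phi+\psi)(U_j)-(\ell_j+\psi)(X_j)+\xi .
\]
Since $U_{j+1}-Y_j=\alpha(X_{j+1}-X_j)$, inequality \eqref{smooth} and convexity give
\[
(\phi+\psi)(U_{j+1})\le(1-\alpha)(\phi+\psi)(U_j)+\alpha(\ell[Y_j]+\psi)(X_{j+1})+\tfrac{\alpha^2}2a_j .
\]
By \eqref{three},
\[
(\ell_{j+1}+\psi)(X_{j+1})\ge(1-\alpha)\Big((\ell_j+\psi)(X_j)+\tfrac1{2\kappa}a_j-\xi\Big)+\alpha(\ell[Y_j]+\psi)(X_{j+1}).
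\]
Subtracting, and using $\alpha^2\le(1-\alpha)/\kappa$, we obtain $\gamma_{j+1}\le(1-\alpha)\gamma_j+\xi$. By \eqref{smooth} and Lemma~\ref{lemsc}, $\gamma_0\le8\kappa+\xi$. Therefore $\gamma_j\le8\kappa e^{-\alpha j}+\xi/\alpha$.

Let $h:=\phi-\ell_j\ge0$. By \eqref{three}, $\gamma_j\ge h(U_j)+\frac1{2\kappa}\|U_j-X_j\|_\phi^2$. Then \eqref{sqrt} and the Cauchy--Schwarz inequality give
\[
h(X_j)\le(1+\kappa)\gamma_j\le16\kappa^2e^{-\alpha j}+\delta/4 .
\]
This is at most $\delta/2$ once $j\ge\sqrt{2\kappa}\ln(64\kappa^2/\delta)$.
\end{proof}

\subsection{The outer loop}

\begin{lemma}\label{lemouter}
Property {\rm(H$_{k+1}$)} holds, and $V_{k+1}+100\|r^{k+1}\|^2_{M_k^{-1}}\le16\delta_{k+1}$.
\end{lemma}

\begin{proof}
We drop the superscript $k+1$ from $X,T,\lambda,g,Z,r$, so that $r=\A(X-Z)$. Put $S:=g-\A^*(\lambda)$ and $y:=\lambda^k-\lambda$. By construction $T=S+2\delta I+tT^k$, with $t$ as in \eqref{step}.

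\medskip\noindent\emph{Step 1: the stopping test.} Define the nonnegative numbers
\[
e_1:=D(g,X),\qquad e_2:=\frac\beta2\|r\|_W^2+\frac1{2\beta}\|y\|^2_{W^{-1}}-\<y,r\>.
\]
The final function $\ell_j$ is the sum of three parts: the affine terms of \eqref{phi}, an affine minorant of $f$ with slope $g$, and an affine minorant of $\frac\beta2\|\cdot\|_W^2$ with slope $y$, composed with $r(\cdot)$. The numbers $e_1$ and $e_2$ are the gaps to the largest minorants with these slopes. Hence
\begin{equation}\label{err}
e_1+e_2\le\phi(X)-\ell_j(X)\le\delta/2 .
\end{equation}

\medskip\noindent\emph{Step 2: the multiplier error in the Gram norm.} By \eqref{Hk},
\[
\A^*(\lambda^k-\lambda^*)=(g^k-g^*)-(T^k-2\delta_kI)+S^* .
\]
Multiply on the right by $(X^k)^{1/2}$ and bound the Frobenius norms of the three terms. The first is at most $7\sqrt{18\delta_k}$ by \eqref{cons}. The second is at most $\sqrt{4V_k}$ by Lemma~\ref{lemchi}(a), because $\frac{\delta_k}n\tr T^k\le\<T^k,Z^k\>$. The third is at most $\sqrt{\<S^*,X^k\>}\le\sqrt{V_k}$. By \eqref{gramid},
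\begin{equation}\label{mult}
\|\lambda^k-\lambda^*\|^2_{W^{-1}}\le\|\lambda^k-\lambda^*\|^2_{M_k}\le100\cdot18\delta_k=3600\delta .
\end{equation}

\medskip\noindent\emph{Step 3: the potential.} If $t>0$, then $\<T^k,X\>\ge99\delta\ge\<T^k,Z\>$. So $t\<T^k,X-Z\>\ge0$ in every case. Lemma~\ref{lemchi}(a) and $\tr Z\le2$ now give
\begin{equation}\label{up}
\<S,X-Z\>\le\<T-2\delta I,X-Z\>\le5\delta-\delta\tr X-\<T,Z\>.
\end{equation}
On the other hand, $S=S^*+(g-g^*)-\A^*(\lambda-\lambda^*)$. By \eqref{four} and \eqref{P},
\[
\<S,X-Z\>=P(X)-P(Z)+D(g,Z)-e_1-\<\lambda-\lambda^*,r\>.
\]
Since $P(Z)\le\delta+\delta^2/2\le\frac32\delta$, comparison with \eqref{up} yields
\[
V_{k+1}\le\tfrac{13}2\delta+e_1+\<\lambda-\lambda^*,r\>.
\]
By Young's inequality and the definition of $e_2$,
\[
\<\lambda-\lambda^*,r\>=\<\lambda^k-\lambda^*,r\>-\<y,r\>\le\frac1\beta\|\lambda^k-\lambda^*\|^2_{W^{-1}}-\frac\beta4\|r\|_W^2+e_2 .
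\]
With \eqref{err}, \eqref{mult} and $\beta=400$, we obtain $V_{k+1}+100\|r\|_W^2\le7\delta+9\delta$. As $W\succeq M_k^{-1}$, the stated inequality follows. In particular $\tr X\le16$.

\medskip\noindent\emph{Step 4: the added inequality is inactive.} It remains to show that $t=0$. By \eqref{Hk}, $T^k=S+4\delta I+(g^k-g)-\A^*(y)$. Using \eqref{up}, \eqref{four} and $-\<y,r\>\le e_2$, we get
\[
\<T^k,X-Z\>\le5\delta+3\delta\tr X+D(g^k,Z)+e_1+e_2\le54\delta+D(g^k,Z).
\]
Since $\|Z-Z^k\|_*=\delta$, smoothness and \eqref{cons} give $D(g^k,Z)\le D(g^k,Z^k)+7\delta$. Therefore
\[
\<T^k,X\>\le\<T^k,Z^k\>+D(g^k,Z^k)+61\delta\le V_k+61\delta\le97\delta .
\]
This rules out $t>0$, and (H$_{k+1}$) follows.
\end{proof}

\subsection{The output}

By induction, Lemmas~\ref{lemstep}--\ref{lemouter} apply for $k=0,\ldots,K-1$. The number $\kappa$ doubles at each outer iteration, and its last value is $O(\omega n\log(2n)/\epsilon)$. This gives the iteration count and the cost per iteration. From now on $\delta:=\delta_K\le\epsilon/80$. We have
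\[
\sum_{k=1}^Kw_k=1,\qquad w_0\le\delta^2,\qquad\bar\delta=\frac3{2(2^K+1)}\le\tfrac32\delta .
\]

\medskip\noindent\emph{Feasibility.} The matrices $\widehat X$ and $E$ are positive semidefinite. By \eqref{gramid}, $\A(N\bar X+\bar XN)=\bar r$. Hence, with no use of Assumption~\ref{ass},
\begin{equation}\label{exact}
\A(\widehat X-E)=\sum_{k=1}^Kw_k\Big(\A\big(X^k-\tfrac{\delta_k}nI\big)-r^k\Big)=b .
\end{equation}
For any $y\in\R^m$, the relation $w_k=4w_{k-1}$ and Lemma~\ref{lemouter} give
\[
\<y,\bar r\>^2\le\Big(\sum_{k=1}^Kw_k\|y\|^2_{M_{k-1}}\Big)\Big(\sum_{k=1}^Kw_k\|r^k\|^2_{M_{k-1}^{-1}}\Big)\le4\|y\|^2_{M(\bar X)}\cdot0.16\,\bar\delta\le\delta\|y\|^2_{M(\bar X)} .
\]
Thus $\tr(N\bar XN)=\frac14\|\bar r\|^2_{M(\bar X)^{-1}}\le\delta/4$, and $\tr E\le2\delta^2+\frac32\delta+\frac14\delta\le2\delta$.

\medskip\noindent\emph{Objective value.} Let $X':=\sum_{k=1}^Kw_kX^k$. By convexity and Lemma~\ref{lemouter}, $P(X')\le24\delta$ and $\tr\bar X\le17$. With $R:=\bar X^{1/2}$ we have $\widehat X=(R-NR)(R-NR)^\top$ and $\|NR\|_F^2\le\delta/4$. Therefore
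\begin{gather*}
\<S^*,\widehat X\>\le2\<S^*,\bar X\>+\delta/2\le2\<S^*,X'\>+\delta,\\
\|\widehat X-X'\|_*\le2\delta^2+\sqrt{17\delta}+\delta/4\le5\sqrt\delta .
\end{gather*}
By \eqref{sqrt}, $D(g^*,\widehat X)\le2D(g^*,X')+25\delta$. So $0\le P(\widehat X)\le74\delta$. Also $|\<\lambda^*,\A(\widehat X)-b\>|=|\<\A^*(\lambda^*),E\>|\le6\delta$. By \eqref{P}, $|f(\widehat X)-\opt|\le80\delta\le\epsilon$. This proves \eqref{psol}.

\medskip\noindent\emph{Dual certificate.} By (H$_K$), $S:=g^K-\A^*(\lambda^K)=T^K-2\delta I\succeq-2\delta I$. Using \eqref{sqrt} once more,
\begin{align*}
\opt-b^\top\lambda^K+f^*(g^K)&=\<S,X^*\>+D(g^K,X^*)\\
&\le\<T^K,Z^K\>+2D(g^K,Z^K)+\delta^2\le33\delta .
\end{align*}
This proves \eqref{dsol} and completes the proof. \qed

\section{Proof of Theorem~\ref{lower}}\label{App-lower}

We use a resisting oracle for a chain of directions, as in \cite{NY,OX}. The directions are drawn at random so that their sums have small spectral norm. This allows chains of length of order $n^2$.

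\medskip\noindent\emph{The instance.} Put $p:=n/2$, $h:=\lfloor1/(1000\epsilon)\rfloor\ge1$ and $\sigma:=22\sqrt{h/p}$. Identify $\R^m$ isometrically with $\S^p$. Let $F_{-h},\ldots,F_h\in\S^p$ be orthonormal and of trace zero. Define an orthogonal map $\U$ on $\S^p$ by $\U F_j=F_{j+1}$ for $j<h$ and $\U F_h=-F_{-h}$, with $\U$ equal to the identity on the orthogonal complement of the $F_j$. For $X\in\S^n$ with diagonal blocks $X_{11},X_{22}\in\S^p$, set
\[
\A(X):=\tfrac12(X_{11}+X_{22})+\tfrac12\U(X_{22}-X_{11}),\qquad b:=F_0,\qquad\<C,X\>:=\tr X_{22}.
\]
Then $\A^*(Q)=\frac12\Diag(Q-\U^*Q,\ Q+\U^*Q)$ and $\A\A^*=I$. Let
\[
\Sigma:=\sum_{j\ge0}F_j-\sum_{j<0}F_j,\qquad\Theta:=\sum_jF_j .
\]
Telescoping gives $\Sigma-\U\Sigma=2F_0$ and $\A^*(\Theta)=\Diag(F_h,\ \Theta-F_h)$. Suppose that
\begin{equation}\label{flat}
\|\Sigma\|_2\le\sigma,\qquad\|F_h\|_2\le\sigma,\qquad\|\Theta-F_h\|_2\le\sigma .
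\end{equation}
Since $\U I=I$, the matrix $X^*=\Diag(\Sigma+\sigma I,0)$ is feasible. With $\lambda^*=0$ it forms a KKT point, and $\opt=0$. So Assumption~\ref{ass} holds with $\tau=p\sigma$ and $\Lambda=1$.

\medskip\noindent\emph{The oracle.} We may assume that the method makes exactly $h-1$ evaluations. The $j$-th one requires $\U Q_j$ or $\U^*Q_j$ for a single matrix $Q_j\in\S^p$. Let $Q_h$ be the block $X_{11}$ of the output.

Draw $F_0$ at the start. Once $Q_j$ is known, draw $F_j$ and then $F_{-j}$. Each is drawn uniformly from the unit sphere of the subspace orthogonal to $I$, to the directions already drawn, and to all $Q_i$ known so far. Then $Q_j$ is orthogonal to $F_i$ for all $|i|\ge j$. So the $j$-th answer depends only on the $F_i$ with $|i|\le j$, and all answers agree with the final map $\U$.

\medskip\noindent\emph{Spectral norms.} Each of these subspaces has dimension at least $p^2/2-(3h+1)\ge p^2/4$, because $h\le n^2/1000$. For a fixed unit vector $u\in\R^p$, the subgaussian bound on the sphere gives
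\[
\mathbb E\big[\exp(s\,u^\top F_ju)\mid\mbox{earlier draws}\big]\le\exp(2s^2/p^2)\qquad(s\in\R).
\]
Each matrix $H$ in \eqref{flat} is a sum, with fixed signs, of at most $3h$ of the $F_j$. By Chernoff's bound,
\[
\mathbb P\big(|u^\top Hu|>\sigma/2\big)\le2\exp\Big(-\frac{\sigma^2p^2}{96h}\Big)\le2e^{-5p}.
\]
The unit sphere of $\R^p$ has a $\frac14$-net with at most $9^p$ points, and $\|H\|_2$ is at most twice the maximum of $|u^\top Hu|$ over this net. Thus \eqref{flat} fails with probability at most $6\cdot9^pe^{-5p}<1$. Fix an outcome for which it holds.

\medskip\noindent\emph{Conclusion.} Suppose that the output $X$ satisfies \eqref{psol} with some $E$. Then $\tr X_{22}\le\epsilon\tau$ and $\tr E\le\epsilon\tau$. Since $\<F_h,X_{11}\>=0$,
\[
1=\<\Theta,b\>=\<\A^*(\Theta),X-E\>\le\sigma(\tr X_{22}+\tr E)\le2\epsilon p\sigma^2=968\,h\epsilon<1 .
\]
This contradiction proves the theorem. \qed

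\end{document}
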